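# An Exact Zero-Gap Criterion and Sharp Bounds for Decentralized Provision of Renewable Predictions in a Large Virtual Power Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A virtual power plant (VPP) can sell each consumer predictions for all of its $L$ subregions, or sell local predictions only and circulate aggregate signals. In a large-population market with quadratic utilities and an affine price, Chen, Li, Zhao and Wei gave a decentralized algorithm whose demand gap to the centralized scheme has zero mean and bounded variance, under a convergence condition and for uncorrelated outputs. We give a one-round scheme that needs neither restriction. Its gap is identically zero under an explicit criterion on the output covariance. For independent or Gaussian outputs, the criterion is also necessary among equilibrium schemes that use no side payments and do not condition a consumer's message on its own purchase or report. If outputs are uncorrelated and the earlier algorithm converges with positive precision in every subregion, the criterion holds for $L\ge4$, and it holds for all $L$ with Gaussian data and Bayesian consumers. For arbitrary parameters we bound the gap variance by explicit multiples of $\sqrt L$ (uncorrelated outputs) and $L$ (correlated outputs). The constants are optimal in the same class of schemes.

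**Index Terms:** virtual power plant, decentralized prediction, prediction precision, information design.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $l,\ \mathcal L=\{1,\dots,L\}$ | Index and set of subregions (SRs), $L\ge2$ |
| $I$ | Number of consumers per SR |
| $u,t$; $\alpha,\beta_0$; $m$ | Utility, price and prediction cost coefficients, with $u,\alpha,m>0$ |
| $\gamma,\ \zeta,\ z,\ b_0$ | $I\alpha,\ IL\alpha,\ \zeta/u,\ \alpha/(\zeta+u)$ |
| $W_l,\ \overline w_l$ | Renewable output of SR $l$ and its mean |
| $X_l,\ S$ | $W_l-\overline w_l$ and $\sum_lX_l$ |
| $\Sigma,\ \sigma_l^2$ | Covariance matrix of $X$ and its diagonal entries |
| $D_l,\ \lambda$ | Average demand in SR $l$; electricity price |
| $\mathbb D(\cdot),\ x_+$ | Variance; $\max(x,0)$ |

## I. Introduction

Distributed renewables make electricity prices uncertain, so flexible consumers are willing to pay for output predictions. A VPP can supply them. However, sending every subregional prediction to every consumer requires much communication and exposes local data. This raises the question of how much is lost when consumers may buy local predictions only.

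Chen, Li, Zhao and Wei [1] posed this question and proposed the decentralized prediction provision (DPP) algorithm. It converges under the condition

**C1:** $(L-2)I\alpha<u$.

Their main theorem [1, Theorem 2] states that the gap between centralized and decentralized average demand then has zero mean and bounded variance. Its proof treats the outputs as uncorrelated. We know of no later strengthening of this theorem.

Pooling the local predictions and announcing the result does not settle the matter, because a consumer who is told the price has no reason to buy a prediction. This is the free-riding problem of Grossman and Stiglitz [2]. Without communication, large markets with costly information generally fall short of the complete-information outcome [3]. In collaborative estimation, free riding can be deterred by corrupting an agent's feedback according to its own report [4]. The signals of DPP make no such use of individual behavior, and we keep that restriction.

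Our approach rests on the known fact that signals can be complements [5], so that free information can raise the value of paid information [6]. Encrypted disclosure appears in [7], and persuasion of a receiver who can buy information in [8]. We need to know exactly how much a free message can raise the value of a local prediction, and how to use such a message without disturbing aggregate demand. The contributions are as follows.

1) **Mechanism.** We find the largest possible value per unit of purchased accuracy, over all messages (Lemma 1). We do so for the linear estimators of [1] and for Bayesian consumers with Gaussian data. A small group receives the extremal message and buys predictions voluntarily. The messages of the other consumers cancel this group's effect on average demand (Proposition 2).

2) **Performance.** We give a criterion for zero gap (Theorem 1) and variance bounds with optimal constants (Theorem 2), without C1 and allowing correlation. Necessity and optimality refer to the schemes of Definition 1, and necessity assumes linear regressions between outputs. Corollary 1 compares the result with DPP, and Theorem 3 treats surplus.

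As in [1], all theorems concern the large-population model. Section II formulates it, and Section III derives the centralized benchmark. Section IV presents the scheme and the theorems, and Section V gives examples. Proofs are in the Appendix.

## II. Problem Formulation

### A. Market model

The outputs are real random variables, and $\Sigma$ is positive definite. A consumer with demand $D$ has utility $tD-uD^2/2$. The price is

$$\lambda=\gamma\sum_l D_l-\alpha\sum_l W_l+\beta_0. \tag{1}$$

Write $\Lambda=\mathbb E\lambda-\lambda$ for the unexpected price drop.

### B. Prediction information

A prediction of $W_l$ with *accuracy* $p>0$ is $W_l$ plus noise of variance $1/p$. Accuracy $p=0$ means no prediction. The precision of [1] is $\tau=p\sigma_l^2/(1+p\sigma_l^2)$. The fee of [1] is then $mp/(IL)$ under centralized provision and $mp/I$ under decentralized provision. Put

$$s_d=\frac{\sqrt{2mu/I}}{\alpha},\qquad s_c=\frac{s_d}{\sqrt L}. \tag{2}$$

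We assume throughout:

- **A1:** Every SR has $I$ identical price-taking consumers.
- **A2:** Prediction noises are centered, mutually independent, and independent of all other randomness.
- **A3:** The average over a group with a positive share of an SR equals its conditional expectation given $X$ and any common random seed.

A3 is the law-of-large-numbers convention that [1] applies to whole SRs. For necessity only, we also use:

- **A4:** For each $\mathcal B\subseteq\mathcal L$, $\mathbb E[X\mid X_{\mathcal B}]$ is linear in $X_{\mathcal B}=(X_l)_{l\in\mathcal B}$.

Independent outputs and jointly Gaussian outputs satisfy A4.

### C. Decision making of consumers

We consider two settings. Statements apply to both unless one is named.

- *Linear setting*, as in [1]. Distributions are arbitrary with finite variances, and consumers use best affine estimators. Messages are square-integrable vectors.
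- *Gaussian setting.* Outputs and prediction noises are jointly Gaussian, and consumers use true conditional expectations. Messages are arbitrary.

Let $\hat\Lambda_p$ be a consumer's estimate of $\Lambda$ from its message and a local prediction of accuracy $p$. Let $v(p)=\mathbb E\hat\Lambda_p^2$. The optimal demand is

$$D=(t-\mathbb E\lambda+\hat\Lambda_p)/u, \tag{3}$$

and the expected profit before fees is $[(t-\mathbb E\lambda)^2+v(p)]/(2u)$. The consumer chooses $p$ before seeing its message, and so solves

$$\max_{p\ge0}\ v(p)-\alpha^2s_d^2\,p. \tag{4}$$

### D. Centralized and decentralized schemes

In the centralized scheme, consumers may buy predictions of every SR and receive no message.

**Definition 1.** A *decentralized scheme* divides each SR into finitely many groups with positive shares. Each group has a local accuracy and a message rule. The *purchase set* $\mathcal P$ consists of the SRs in which some group has positive accuracy. The operator learns $X_{\mathcal P}$ by averaging the reported predictions. Each message is a function of $X_{\mathcal P}$, a common seed $\omega$ and an individual seed. The seeds are independent of each other and of $X$. There are no side payments.

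The scheme is *admissible* if (1) holds with square-integrable $\lambda$, all demands satisfy (3), and all accuracies solve (4).

A message may be the transcript of many rounds of aggregate exchange, as in DPP. It cannot depend on its recipient's own purchase or report, so a false report brings no gain. Consumers in DPP treat their message as a constant, whereas here they also draw inferences from it.

Taking expectations in (1) and (3) shows that the centralized scheme and every admissible scheme have

$$\mathbb ED_l=\bar d:=\frac{t-\beta_0+\alpha\sum_j\overline w_j}{\zeta+u}.$$

Thus all gaps between them have zero mean.

## III. Centralized Scheme with Correlated Outputs

If every SR has average demand $\bar d+b^\top X$, the price drop is $\Lambda^b=\alpha S-\zeta b^\top X$. Define

$$r=\operatorname{cov}(X,\ \Lambda^b-ub^\top X)=(\zeta+u)\Sigma(b_0\mathbf 1-b). \tag{5}$$

For $s>0$, let $b(s)$ be the minimizer of the strictly convex function

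$$\tfrac12(\zeta+u)(b-b_0\mathbf 1)^\top\Sigma(b-b_0\mathbf 1)+\alpha s\|b\|_1. \tag{6}$$

It is characterized by the conditions, one for each $l$,

$$|r_l|\le\alpha s,\qquad r_lb_l=\alpha s|b_l|. \tag{7}$$

If $\Sigma$ is diagonal, then

$$b_l(s)=b_0(1-s/\sigma_l^2)_+. \tag{8}$$

**Proposition 1.** The centralized scheme has a unique symmetric affine equilibrium. Its average demand is $D^{cen}=\bar d+(b^{cen})^\top X$, where $b^{cen}=b(s_c)$. Moreover, for $0<s\le s'$,

$$\mathbb D\big(b_0S-b(s)^\top X\big)\le b_0^2Ls,\qquad \mathbb D\big((b(s)-b(s'))^\top X\big)\le b_0^2L(s'-s). \tag{9}$$

The proof is in Appendix A. For diagonal $\Sigma$ this is the benchmark of [1, Propositions 1 and 2]. The reduction of a linear accuracy cost to an $\ell_1$ penalty is familiar from [9].

## IV. Decentralized Scheme with Masked Messages

### A. The value of a local prediction

Let $T\neq0$ be a linear form in $X$ that a consumer of SR $l$ wants to estimate. Let $\sigma_T$ be its standard deviation and $\rho$ its absolute correlation with $X_l$. Replacing $X_l$ by $-X_l$ if the correlation is negative, put

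$$P=\frac12\Big(\frac T{\sigma_T}+\frac{X_l}{\sigma_l}\Big),\qquad Q=\frac12\Big(\frac T{\sigma_T}-\frac{X_l}{\sigma_l}\Big).$$

In the linear setting, the *masked message* for $(T,X_l)$ is $Q$. In the Gaussian setting, it is $(|P|,Q)$ if $|P|>|Q|$, and $(P,|Q|)$ otherwise. The Gaussian message hides a single sign, which the local prediction helps to recover.

Define $\Psi(T,X_l)=\psi(\rho)\sigma_T^2\sigma_l^2$ and $\Psi(0,X_l)=0$. According to the setting, $\psi$ is

$$\psi_{\rm lin}(\rho)=\frac{(1+\rho)^2}4,\qquad \psi_{\rm G}(\rho)=\frac{3(1+\rho^2)}4+\frac{(2+\rho^2)\sqrt{1-\rho^2}+3\rho\arcsin\rho}{\pi}. \tag{10}$$

**Lemma 1.** Let $v(p)$ be the variance of the estimate of $T\ne0$ from a message and a prediction of $W_l$ with accuracy $p$.

(a) For every message and every $p>0$, we have $v(p)-v(0)<p\,\Psi(T,X_l)$.

(b) For the masked message, $v$ is continuous and $(v(p)-v(0))/p\to\Psi(T,X_l)$ as $p\downarrow0$.

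The proof is in Appendix B. The linear case uses the diagonalization known from quadratic persuasion [10]. We have not found the Gaussian case in the literature.

For a linear form $T$, let $T_{\mathcal B}$ be its orthogonal projection on the span of $X_{\mathcal B}$.

**Definition 2.** A set $\mathcal B\subseteq\mathcal L$ is *self-sustaining for $b$* if

$$\Psi(\Lambda^b_{\mathcal B},X_l)>\alpha^2s_d^2\quad\text{for all }l\in\mathcal B. \tag{11}$$

The left side cannot decrease when $\mathcal B$ grows. Indeed, let $l\in\mathcal B\subseteq\mathcal B'$. The masked message for $(\Lambda^b_{\mathcal B},X_l)$ gives the same $v$ for the target $\Lambda^b_{\mathcal B'}$, so parts (b) and (a) of Lemma 1 give the inequality.

Hence there is a largest self-sustaining set, possibly empty. It is found in at most $L$ deletions, by starting from $\mathcal L$ and repeatedly removing an SR that violates (11). We denote this set for $b^{cen}$ by $\mathcal B^*$.

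### B. Mechanism description

Fix a target vector $b$, a set $\mathcal B$ and a small $\delta>0$. Put $Z=ub^\top X$ and $T=\Lambda^b_{\mathcal B}$. Below, $\eta$ denotes centered Gaussian noise drawn separately for each consumer. The *quote* of a linear form $G$ is the message $G+\eta$ with

$$\mathbb D(\eta)=\operatorname{cov}(G,\Lambda^b-G), \tag{12}$$

provided this number is nonnegative. Such calibrated noisy recommendations are standard in Gaussian games [11].

**Algorithm 1: Masked Prediction Provision (MPP).**

**Step 1:** The operator announces the message rules. In each SR of $\mathcal B$, it designates a share $\delta$ of the consumers as *forecasters* and the others as *followers*.

**Step 2:** Consumers choose their accuracies and report their predictions. The operator averages the reports.

**Step 3:** The operator sends one message to each consumer.

- A consumer of SR $l\notin\mathcal B$ receives $Z-ub_lX_l+\eta$, with $\mathbb D(\eta)=u\sum_{j\ne l}b_jr_j$.
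- A forecaster of SR $l$ receives the masked message for $(T,X_l)$. Fix a solution $p_l$ of its problem (4). Let $e_l=T-\mathbb E[\hat T_{p_l}\mid X]$ be the forecasters' average estimation error, which is a known function of $X_{\mathcal B}$.
- In the linear setting, a follower receives the quote of $G_l=(Z-\delta T+\delta e_l)/(1-\delta)$.
- In the Gaussian setting, put $H_l=\sigma_T/(\sigma_l\sqrt{p_l})$ and $\kappa_l=\mathbb E[Te_l]/H_l^2$. With probability $\pi_l=\delta/(\kappa_l(1-\delta))$, a follower receives a random sign $J$ with $\mathbb E[J\mid X]=e_l/H_l$. Otherwise it receives the quote of $G_l=(Z-\delta T)/(1-\delta-\delta/\kappa_l)$. The message states its type.

**Step 4:** Consumers choose their demands by (3).

### C. Decisions of consumers

**Proposition 2.** Let $\mathcal B$ be self-sustaining for $b$, with $\mathcal B=\emptyset$ if $b=0$. Suppose that each $l$ satisfies (7) at a level $s=s_l>0$, where $s_l<s_d$ for $l\in\mathcal B$ and $s_l=s_d$ for $l\notin\mathcal B$. Then, for all sufficiently small $\delta>0$, MPP defines an admissible scheme with

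$$D_l=\bar d+b^\top X\quad\text{for all }l.$$

The proof is in Appendix C. If $b_l=0$, then (7) at any level $s\le s_d$ implies (7) at level $s_d$. In particular, whenever a target below equals $0$, we may and do take $\mathcal B=\emptyset$. The proposition constructs an equilibrium and does not assert that it is unique.

### D. Comparison with the centralized scheme

**Theorem 1.** Assume A1–A3. If

$$\{l:b_l^{cen}\ne0\}\subseteq\mathcal B^*, \tag{13}$$

then MPP gives an admissible scheme with $D_l=D^{cen}$ almost surely for all $l$. If A4 holds and (13) fails, no admissible scheme has this property.

The proof is in Appendix D. The next theorem covers all parameter values. Put

$$\Gamma=\frac{\alpha^2s_d}{u^2}=\frac\alpha u\sqrt{\frac{2m}{uI}},\qquad s^*=\frac{s_d}{\sqrt{\psi(1)}},$$

and note that $\psi_{\rm lin}(1)=1$ and $\psi_{\rm G}(1)=3$.

**Theorem 2.** Assume A1–A3.

(a) For every $\Sigma$, MPP with suitable inputs is admissible and satisfies, for all $l$,

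$$\mathbb D(D^{cen}-D_l)\le b_0^2L(s^*-s_c)_+\le\frac{\Gamma L}{\sqrt{\psi(1)}}. \tag{14}$$

(b) For diagonal $\Sigma$, MPP with suitable inputs is admissible and satisfies, for all $l$,

$$\mathbb D(D^{cen}-D_l)\le K\,\Gamma\sqrt L. \tag{15}$$

Here $K=7\sqrt2/3-2\approx1.300$ in the linear setting, and $K=4\pi/(9\pi+24)\approx0.240$ in the Gaussian setting.

(c) The constants $1/\sqrt{\psi(1)}$ and $K$ are optimal. If either is lowered, there is an instance with Gaussian outputs, independent in the case of (15), in which every admissible scheme violates the lowered bound in every SR.

The proof is in Appendix E. The instances in (c) have large $L$ and small $\zeta/u$.

We now compare with DPP. For uncorrelated outputs, DPP has positive precision in every SR exactly when $\sigma_l^2>s_d$ for all $l$. Under C1, its gap variance in SR $l$ is then [1, proof of Theorem 2]

$$b_0^2\Big[\Big(s_c+\frac{\gamma s_d}u\Big)^2\sum_{j\ne l}\sigma_j^{-2}+\Big(s_d-s_c+\frac{(L-1)\gamma s_d}u\Big)^2\sigma_l^{-2}\Big]>0. \tag{16}$$

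**Corollary 1.** Criterion (13) holds in each of the following cases.

(a) $\Sigma$ is diagonal, $\sqrt L\,I\alpha\le u$, and all $\sigma_l^2>s_d$.

(b) The setting is Gaussian and $L\le3$.

(c) The setting is Gaussian and $\Sigma$ is a multiple of the identity.

(d) The setting is Gaussian, $\Sigma$ is diagonal, C1 holds, and all $\sigma_l^2>s_c$.

Consequently, under the hypotheses of (16), MPP attains zero gap in the Gaussian setting, and in the linear setting if $L\ge4$. In the linear setting with $L\le3$, it attains a variance strictly below (16).

The proof is in Appendix F.

**Remark:** When an SR has zero precision, the limit formula of [1] still lets demand respond to its output, although nobody has bought a prediction of it. Definition 1 excludes this. If the operator is instead given $X$ for free, zero gap is attainable for all parameters. It suffices to send everyone the quote of $u(b^{cen})^\top X$; nobody then buys, by (7) and (C.1).

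Finally we consider efficiency. As in [1], total surplus is total utility minus the integral of the price curve up to total demand. *Net* quantities also subtract prediction fees.

**Theorem 3.** Assume A1–A3.

(a) Suppose (13) holds and $b^{cen}\ne0$. For small $\delta$, the zero-gap scheme has strictly higher expected net total surplus and expected net total consumer profit than the centralized scheme.

(b) Suppose $\mathcal L$ is self-sustaining for $b_0\mathbf 1$. Then admissible schemes attain expected net total surplus arbitrarily close to that under free complete information.

The proof is in Appendix G. Both parts let $\delta\to0$ and therefore rely strongly on A3.

## V. Illustrative Examples

The following values are evaluations of the formulas above, in the linear setting with uncorrelated outputs. First take the data of [1]: $L=3$, variances $400$, $3000$ and $1600$, $m=5$, $u=8$ and $\alpha=0.003$. For $\sigma_l^2>s_c$, the singleton $\{l\}$ is self-sustaining for $b^{cen}$ exactly when $(\sigma_l^2+zs_c)/(1+z)>s_d$. The last two columns give the standard deviation of the gap in SR 1 relative to that of $D^{cen}$.

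| $I$ | $s_d$ | $\min_l\frac{\sigma_l^2+zs_c}{1+z}$ | DPP | MPP |
|---|---|---|---|---|
| 90 | 314.3 | 379.9 | 15.3% | 0 |
| 300 | 172.1 | 324.1 | 10.0% | 0 |
| 900 | 99.4 | 227.6 | 9.0% | 0 |
| 3000 | 54.4 | 115.7 | C1 fails | 0 |

Next keep $m,u,\alpha$, and take $L=33$, $I=30$ and all variances $400$. Then $s_c=94.8$ and $s_d=544.3$, so consumers buy predictions under the centralized scheme but not under DPP. For a singleton, $\sqrt\Psi/\alpha=317.4<s_d$. For the full set, $\sqrt\Psi/\alpha\approx1070>s_d$. No SR sustains purchases alone, but together they do, and MPP has zero gap.

## VI. Conclusion

In the large-population model, local predictions and one round of messages reproduce the centralized average demand whenever (13) holds. Under A4, no admissible scheme does so otherwise. The worst-case gap bounds hold with optimal constants and need no convergence condition. Unlike DPP, the scheme sends different messages to consumers of the same SR. Exact equilibria for finite populations, and the best gap when each SR must receive a common message, remain open.

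## Appendix

### A. Proof of Proposition 1

Facing $\Lambda^b$, a consumer chooses estimator weights $k$ and accuracies $p_l$ to minimize

$$\mathbb E(\Lambda^b-k^\top X)^2+\sum_l\big(k_l^2/p_l+\alpha^2s_c^2p_l\big),$$

with $0/0=0$. The optimal accuracy is $p_l=|k_l|/(\alpha s_c)$, which turns the sum into $2\alpha s_c\|k\|_1$. The remaining problem is strictly convex. A symmetric equilibrium requires that $k=ub$ solve it, and this is (7) at level $s_c$. Hence $b=b(s_c)$.

For $b=b(s)$, (5) and (7) give

$$(\zeta+u)\mathbb D(b_0S-b^\top X)=r^\top(b_0\mathbf 1-b)\le\alpha s(Lb_0-\|b\|_1).$$

This proves the first bound in (9), and also $\|b\|_1\le Lb_0$. Let $b'=b(s')$, with corresponding vector $r'$. Then

$$(\zeta+u)\mathbb D((b-b')^\top X)=(r'-r)^\top(b-b')\le\alpha(s'-s)(\|b\|_1-\|b'\|_1),$$

which gives the second bound. ∎

### B. Proof of Lemma 1

*Linear setting.* Project $T$ and $X_l$ on the affine functions of the message $M$. Let $C$ be the covariance of the two residuals, and $w$ the residual variance of $X_l$. Then

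$$v(p)-v(0)=\frac{pC^2}{1+pw}. \tag{B.1}$$

The variables $P$ and $Q$ are uncorrelated, with variances $(1+\rho)/2$ and $(1-\rho)/2$. The number $C/(\sigma_T\sigma_l)$ is the residual variance of $P$ minus that of $Q$. So $C^2\le\psi_{\rm lin}(\rho)\sigma_T^2\sigma_l^2$, with equality for $M=Q$. Since $C\ne0$ implies $w>0$, both claims follow.

*Gaussian setting, part (a).* We use the following case of the filtering equation [12, Theorem 8.1], applied conditionally on $M$. Let $T$ and $X_l$ have finite fourth moments, and let $B$ be a Brownian motion independent of $(T,X_l,M)$. Put $Y_\theta=\theta X_l+B_\theta$, and let $\mathcal F_\theta$ be generated by $M$ and the path of $Y$ up to time $\theta$. Then

$$\mathbb E[T\mid\mathcal F_p]=\mathbb E[T\mid M]+\int_0^pC_\theta\,d\nu_\theta,\qquad C_\theta=\operatorname{cov}(T,X_l\mid\mathcal F_\theta),$$

where $\nu$ is a Brownian motion for this filtration.

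The pair $(M,Y_p)$ is sufficient for $\mathcal F_p$, and $Y_p/p$ is a prediction of $X_l$ with accuracy $p$. Itô's isometry therefore gives

$$v(p)-v(0)=\int_0^p\mathbb EC_\theta^2\,d\theta. \tag{B.2}$$

For $T=X_l$ this is the derivative formula of [13].

Let $R=\max(|P|,|Q|)$, which is positive almost surely. Then

$$\frac{|C_\theta|}{\sigma_T\sigma_l}=\big|\mathbb D(P\mid\mathcal F_\theta)-\mathbb D(Q\mid\mathcal F_\theta)\big|\le\max\{\mathbb D(P\mid\mathcal F_\theta),\mathbb D(Q\mid\mathcal F_\theta)\}\le\mathbb E[R^2\mid\mathcal F_\theta].$$

By Jensen's inequality, $\mathbb EC_\theta^2\le\sigma_T^2\sigma_l^2\,\mathbb ER^4$.

We have $R=(|N_1|+|N_2|)/2$ for standard normals $N_1,N_2$ with correlation $\rho$. Also $\mathbb EN_1^2N_2^2=1+2\rho^2$ and, by [14],

$$\mathbb E|N_1^3N_2|=\tfrac2\pi\big[(2+\rho^2)\sqrt{1-\rho^2}+3\rho\arcsin\rho\big].$$

Expanding the fourth power gives $\mathbb ER^4=\psi_{\rm G}(\rho)$.

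For strictness, suppose that $\mathbb EC_\theta^2=\sigma_T^2\sigma_l^2\,\mathbb ER^4$ for some $\theta>0$. Then $R$ is $\mathcal F_\theta$-measurable. Moreover, under almost every posterior, one of $P,Q$ is constant and the other is uniform on $\{\pm R\}$. So the posterior of $X_l$ is almost surely uniform on two distinct points.

Given $Y_\theta=y$, this posterior has density proportional to $e^{xy-\theta x^2/2}$ with respect to the law of $X_l$ given $M$. The two points thus depend only on $M$, and at most one $y$ gives them equal weight. This is impossible, because $Y_\theta$ has a density given $M$. Now (B.2) proves (a).

*Gaussian setting, part (b).* Since $P$ and $Q$ are independent and symmetric, the hidden sign $\chi$ is uniform given the masked message. Also

$$T=\mathbb E[T\mid M]+\sigma_TR\chi.$$

Given $M$, the prediction is equivalent to $\sqrt a\,\chi+\xi$, where $a=p\sigma_l^2R^2$ and $\xi$ is standard normal. The posterior mean of $\chi$ is $\tanh(a\chi+\sqrt a\,\xi)$. Put

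$$\phi(a)=\mathbb E\tanh(a+\sqrt a\,\xi)=\mathbb E\tanh^2(a+\sqrt a\,\xi),$$

where the second equality is the orthogonality property of a posterior mean. Then

$$v(p)-v(0)=\sigma_T^2\,\mathbb E[R^2\phi(a)],\qquad T-\mathbb E[\hat T_p\mid X]=\sigma_TR\chi\,(1-\phi(a)). \tag{B.3}$$

The function $\phi$ is bounded and continuous, so $v$ is continuous. Also $\phi(a)/a\to1$ as $a\downarrow0$. Fatou's lemma and part (a) give the limit. ∎

We record three further facts.

- **F1.** For any centered target $T$, linear in $X$ or not, $v(p)-v(0)\le p\|T\|_q^2\|X_l\|_q^2$. Here $q=2$ in the linear setting and $q=4$ in the Gaussian setting. This follows from (B.1), (B.2) and the Cauchy–Schwarz inequality.
- **F2.** Both functions $\psi$ are increasing and convex, since $\psi_{\rm G}'(0)=0$ and $\psi_{\rm G}''=\frac32+\frac6\pi\sqrt{1-\rho^2}$. Both satisfy $\psi(1)\le4\psi(0)$. Hence $\psi(0)\le\psi(\rho)\le\psi(0)(1+3\rho)$.
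- **F3.** Since $R^4\ge N_1^2N_2^2$, we have $\psi_{\rm G}\ge1+2\rho^2$. Since $R\ge|P|$, we have $\psi_{\rm G}\ge3\psi_{\rm lin}$, strictly for $\rho<1$.

### C. Proof of Proposition 2

Take the price to be $t-u\bar d-\Lambda^b$. We show that optimal behavior makes the average estimate equal to $Z$ in every SR. Then (3) gives $D_l=\bar d+b^\top X$, and (1) returns the assumed price.

*SRs outside $\mathcal B$.* The noise variance is nonnegative by (7). Affine estimation is optimal in both settings, because in the Gaussian setting the message $M$ is jointly Gaussian with $X$. As in Appendix A, optimizing over $p$ leaves the convex problem

$$\min_{a,k}\ \mathbb E(\Lambda^b-aM-kX_l)^2+2\alpha s_d|k|.$$

At $(a,k)=(1,ub_l)$ the residual is $\Lambda^b-Z-\eta$. Its covariance with $M$ is $u\sum_{j\ne l}b_jr_j-\mathbb D(\eta)=0$, and its covariance with $X_l$ is $r_l$. By (7) at level $s_d$, this point is optimal. The average estimate is $Z$, and the accuracy $u|b_l|/(\alpha s_d)$ is positive exactly when $b_l\ne0$.

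*Forecasters.* The remainder $\Lambda^b-T$ is uncorrelated with a forecaster's data in the linear setting, and independent of them in the Gaussian setting. So its estimate of $\Lambda^b$ is its estimate of $T$. Since $v$ is bounded and continuous, (4) has a solution $p_l$. By (11) and Lemma 1(b), $p_l>0$. This accuracy does not depend on $\delta$. The forecasters' average estimate is $T-e_l$.

*Quotes.* By (12), $\Lambda^b-G-\eta$ is uncorrelated with $G+\eta$. Hence a consumer who holds only the quote uses it as its estimate, and these estimates average to $G$. Formula (B.1) applies to quotes in both settings, and gives

$$v(p)-v(0)\le p\operatorname{cov}(\Lambda^b-G,X_l)^2. \tag{C.1}$$

Let $l\in\mathcal B$, so that $b\ne0$. At $G=Z$, the variance (12) equals $u\sum_jb_jr_j>0$, and the coefficient in (C.1) is $r_l^2<\alpha^2s_d^2$. Both strict inequalities persist for linear forms $G$ near $Z$.

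*Followers, linear setting.* Here $e_l$ is linear, and $G_l\to Z$ as $\delta\to0$. For small $\delta$, the quote exists and followers optimally buy nothing. The SR average is $\delta(T-e_l)+(1-\delta)G_l=Z$.

*Followers, Gaussian setting.* The inequality $1-\tanh y\le e^{-y}$ gives $0<1-\phi(a)\le e^{-a/2}$. By (B.3),

$$|e_l|\le\sigma_TRe^{-p_l\sigma_l^2R^2/2}\le H_l,\qquad \mathbb Ee_l=0,\qquad \mathbb E[Te_l]>0.$$

So the sign $J$ is well defined and unconditionally uniform, and $\kappa_l>0$. Its recipient estimates $\Lambda^b$ by

$$J\,\mathbb E[\Lambda^bJ]=J\,\mathbb E[Te_l]/H_l.$$

These estimates average to $\kappa_le_l$.

A follower buys before learning its message type. By (C.1) and F1,

$$\frac{v(p)-v(0)}p\le(1-\pi_l)\operatorname{cov}(\Lambda^b-G_l,X_l)^2+\pi_l\|\Lambda^b\|_4^2\|X_l\|_4^2.$$

As $\delta\to0$, we have $\pi_l\to0$ and $G_l\to Z$. The right side does not depend on $p$ and tends to $r_l^2<\alpha^2s_d^2$. So followers buy nothing for small $\delta$. The SR average is

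$$\delta(T-e_l)+\frac\delta{\kappa_l}\kappa_le_l+\Big(1-\delta-\frac\delta{\kappa_l}\Big)G_l=Z.$$

Finally, the purchase set is $\mathcal B\cup\{l:b_l\ne0\}$, and all messages use only the outputs in this set. ∎

### D. Proof of Theorem 1

If (13) holds, apply Proposition 2 with $b=b^{cen}$ and $\mathcal B=\mathcal B^*$. Condition (7) holds at level $s_c<s_d$ for all $l$. Outside $\mathcal B^*$ we have $b_l=0$, so it also holds there at level $s_d$.

Conversely, take an admissible scheme with zero gap and purchase set $\mathcal P$. By (1), its price drop is $\Lambda=\Lambda^{b^{cen}}$. By A4, the residual of any linear form after projection on $X_{\mathcal P}$ is orthogonal to all square-integrable functions of $X_{\mathcal P}$, the seeds and the noises. Consumers in $\mathcal P$ therefore estimate $\Lambda$ by estimating $\Lambda_{\mathcal P}$.

For $l\in\mathcal P$, some group finds an accuracy $p>0$ optimal, so $v(p)-v(0)\ge p\alpha^2s_d^2$. In particular $\Lambda_{\mathcal P}\neq0$, and Lemma 1(a) gives $\Psi(\Lambda_{\mathcal P},X_l)>\alpha^2s_d^2$. Hence $\mathcal P\subseteq\mathcal B^*$.

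Moreover, $(b^{cen})^\top X=D_l-\bar d$ is a function of $(X_{\mathcal P},\omega)$. It is thus orthogonal to its own residual, so it lies in the span of $X_{\mathcal P}$. Since $\Sigma$ is positive definite, $b^{cen}$ vanishes outside $\mathcal P$. This gives (13). ∎

### E. Proof of Theorem 2

**(a)** In the linear setting, apply Proposition 2 with $b=b(s_d)$ and $\mathcal B=\emptyset$, and use (9).

In the Gaussian setting, take $s=\max(s_c,s^*)<s_d$, $b=b(s)$ and $\mathcal B=\{l:b_l\ne0\}$. By Proposition 2 and (9), it suffices to show that $\mathcal B$ is self-sustaining for $b$.

Let $l\in\mathcal B$ and $T=\Lambda^b_{\mathcal B}$. Given the quote of $Z$, the residual covariance of $T$ and $X_l$ is $r_l$, and $|r_l|=\alpha s$. The linear part of Appendix B shows that $T\ne0$ and $r_l^2\le\psi_{\rm lin}(\rho)\sigma_T^2\sigma_l^2$. This is strict if $\rho=1$, because then $T$ is proportional to $X_l$ and the quote is a nonzero estimate of it. With F3, we obtain in all cases

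$$\Psi(T,X_l)>3r_l^2\ge\alpha^2s_d^2.$$

**(b)** Take $\mathcal B=\mathcal B^*$, with $b_l=b_l(s_c)$ on $\mathcal B^*$ and $b_l=b_l(s_d)$ elsewhere. Since $\Sigma$ is diagonal, $\Lambda^b$ and $\Lambda^{b^{cen}}$ have the same projection on $X_{\mathcal B^*}$. So Proposition 2 applies.

Label the SRs outside $\mathcal B^*$ with $\sigma_l^2>s_c$ as $1,\dots,n$, in order of nonincreasing variance. By (8), the gap variance is at most $\sum_{k\le n}(b_k^{cen})^2\sigma_k^2$. The coefficient of $X_k$ in $\Lambda^{b^{cen}}$ is

$$c_k=\frac{\alpha(1+zs_c/\sigma_k^2)}{1+z}\le\alpha,\qquad\text{and}\qquad ub_k^{cen}\le c_k(1-s_c/\sigma_k^2). \tag{E.1}$$

Put $\psi_0=\psi(0)$, $y_0=0$ and

$$y_k=\frac{\psi_0}{L\alpha^2s_c}\sum_{j\le k}c_j^2\sigma_j^2.$$

The set $\{1,\dots,k\}$ is not self-sustaining for $b^{cen}$, so (11) fails for one of its members. That member has variance at least $\sigma_k^2$. Since $\psi\ge\psi_0$ and $s_d^2=Ls_c^2$, it follows that

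$$y_k\le s_c/\sigma_k^2<1.$$

By (E.1), $y_k-y_{k-1}\le\psi_0\sigma_k^2/(Ls_c)$. Hence

$$y_k^2-y_{k-1}^2\le2y_k(y_k-y_{k-1})\le2\psi_0/L,$$

and so $y_n\le\sqrt{2\psi_0}$. Using (E.1) again,

$$\sum_{k\le n}(b_k^{cen})^2\sigma_k^2\le\frac{L\alpha^2s_c}{\psi_0u^2}\sum_{k\le n}(1-y_k)^2(y_k-y_{k-1})\le K\,\Gamma\sqrt L,$$

where

$$K=\frac1{\psi_0}\int_0^{\sqrt{2\psi_0}}(1-y)_+^2\,dy. \tag{E.2}$$

Substituting $\psi_0=1/4$ and $\psi_0=3/4+2/\pi$ gives the stated values.

**(c)** We first give a condition under which nobody can be induced to buy. Fix $I,L,\alpha,s_d$ and a Gaussian $X$. Suppose that

$$\text{every nonempty }\mathcal P\subseteq\mathcal L\text{ contains an }l\text{ with }\Psi(S_{\mathcal P},X_l)<s_d^2. \tag{E.3}$$

Let $u\to\infty$ with $m=I\alpha^2s_d^2/(2u)$, so that $z\to0$. We claim that for large $u$, every admissible scheme has an empty purchase set.

Suppose a scheme has purchase set $\mathcal P\neq\emptyset$, and put

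$$T=\mathbb E[\Lambda\mid X_{\mathcal P},\omega]=\alpha S_{\mathcal P}-\gamma\sum_j(D_j-\bar d).$$

Each group's estimate of $\Lambda$ equals its estimate of $T$. By (3), $T=\alpha S_{\mathcal P}-z\mathcal HT$. Here $\mathcal H$ is the population average of the group estimators, followed by conditional expectation given $(X,\omega)$.

The operator $\mathcal H$ has norm at most one on $L^2$, and also on $L^4$ in the Gaussian setting. For $z<1$, its Neumann series gives, with $q$ as in F1,

$$\|T-\alpha S_{\mathcal P}\|_q\le\frac{z}{1-z}\,\alpha\|S_{\mathcal P}\|_q.$$

For a fixed message, $\sqrt{v(p)-v(0)}=\|\hat T_p-\hat T_0\|_2$ is a seminorm of the target. Apply the triangle inequality to a purchasing group of any $l\in\mathcal P$. Lemma 1(a) and F1 yield

$$s_d\le\sqrt{\Psi(S_{\mathcal P},X_l)}+\frac z{1-z}\|S_{\mathcal P}\|_q\|X_l\|_q.$$

There are finitely many sets $\mathcal P$, so this contradicts (E.3) for small $z$, uniformly over schemes. This proves the claim.

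With no purchases, $D_l$ is independent of $X$, so $\mathbb D(D^{cen}-D_l)\ge\mathbb D(D^{cen})$. By (6), $V:=\mathbb D(D^{cen})/b_0^2$ does not depend on $u$, and $ub_0\to\alpha$. It remains to satisfy (E.3) while $V/(Ls^*)$ approaches $1$, or, for diagonal $\Sigma$, while $V/(Ls_c)$ approaches $K$.

*Correlated outputs.* Let all variances equal $(1-\epsilon)s^*/L$, and let all correlations equal $1-\epsilon$, where $0<\epsilon<1$. Then $\Psi(S_{\mathcal P},X_l)\le\psi(1)L^2\sigma_l^4<s_d^2$, so (E.3) holds. Also $\mathbb D(S)\ge(1-\epsilon)^2Ls^*$. By (9),

$$\sqrt V\ge(1-\epsilon)\sqrt{Ls^*}-\sqrt{Ls_c}.$$

Let $L\to\infty$, so that $s_c/s^*\to0$, and then let $\epsilon\to0$.

*Independent outputs.* Take

$$\sigma_k^2=s_c\sqrt{\frac{L}{2\psi_0(k+9)}},\qquad k=1,\dots,L.$$

Let $k$ be the largest index in $\mathcal P$. The correlation of $X_k$ with $X_1+\dots+X_k$ is at most $k^{-1/2}$. Moreover, $\sum_{j\le k}(j+9)^{-1/2}\le2(\sqrt{k+9}-3)$. The monotonicity noted after Definition 2 and F2 give

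$$\Psi(S_{\mathcal P},X_k)\le\psi_0\Big(1+\frac3{\sqrt k}\Big)\sigma_k^2\sum_{j\le k}\sigma_j^2\le s_d^2\Big(1+\frac3{\sqrt k}\Big)\Big(1-\frac3{\sqrt{k+9}}\Big)<s_d^2.$$

The last step uses $\sqrt{k+9}<\sqrt k+3$. Thus (E.3) holds. By (8), $V/(Ls_c)$ is a Riemann sum of a monotone integrable function. As $L\to\infty$, it tends to

$$\int_0^1\frac{(1-\sqrt{2\psi_0x})_+^2}{\sqrt{2\psi_0x}}\,dx,$$

which equals (E.2) after the substitution $y=\sqrt{2\psi_0x}$. ∎

### F. Proof of Corollary 1

If $L\le3$ in the Gaussian setting, then $s^*\le s_c$. Appendix E(a) shows that the support of $b^{cen}$ is self-sustaining, which proves (b).

For the other cases put $x_j=\sigma_j^2/s_c$ and $g(x)=(x+z)/(1+z)$. We may assume that all $x_j>1$, since otherwise we are in case (c) with $b^{cen}=0$. By the formula for $c_j$ in (E.1), $c_j\sigma_j^2=\alpha s_cg(x_j)$. Put $A_l=x_l\sum_jg(x_j)^2/x_j$. By (10) and F3, the full set $\mathcal L$ is self-sustaining if, for all $l$,

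$$\tfrac12\big(\sqrt{A_l}+g(x_l)\big)>\sqrt L\quad\text{(either setting)}, \tag{F.1}$$

or if, for all $l$,

$$A_l+2g(x_l)^2>L\quad\text{(Gaussian setting)}. \tag{F.2}$$

In case (a), $z\le\sqrt L<x_j$. The function $g(x)^2/x$ increases for $x\ge z$, so $A_l>Lg(\sqrt L)^2$. Also $g(x_l)>g(\sqrt L)\ge2\sqrt L/(1+\sqrt L)$. This gives (F.1).

In case (c), the left side of (F.2) is $(L+2)g(x_l)^2>L$.

In case (d), we may assume $L\ge4$ by (b). Condition C1 gives $z<z_0:=L/(L-2)$. For $x>1$, $g(x)$ decreases in $z$, so

$$\frac{g(x)^2}x\ge\frac{4z_0}{(1+z_0)^2}=\frac{L(L-2)}{(L-1)^2}.$$

The left side of (F.2) therefore exceeds $3+L(L-2)/(L-1)>L$.

Now assume the hypotheses of (16). The Gaussian setting is covered by (d). For $L\ge4$ we have $\sqrt L\le L-2$, so (a) applies. For $L\le3$, MPP with $b=b(s_d)$ and $\mathcal B=\emptyset$ has gap variance $b_0^2(s_d-s_c)^2\sum_j\sigma_j^{-2}$. Since $s_d-s_c<s_c$, this is smaller than (16) term by term. ∎

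### G. Proof of Theorem 3

Suppose demands are optimal and every SR average is $\bar d+b^\top X$. Each estimate satisfies $\mathbb E\hat\Lambda^2=\operatorname{cov}(\hat\Lambda,\Lambda^b)$. The expected total consumer profit before fees is therefore

$$\tfrac12IL\big[u\bar d^2+\operatorname{cov}(b^\top X,\Lambda^b)\big].$$

The expected producer surplus is $\frac12IL\zeta[\bar d^2+\mathbb D(b^\top X)]$. Their sum is the expected total surplus,

$$\tfrac12IL(u+\zeta)\bar d^2+\tfrac12\zeta\operatorname{cov}(b^\top X,S). \tag{G.1}$$

These expressions depend on the scheme only through $b$. They also cover the centralized scheme, where $b=b^{cen}$, and complete information, where $b=b_0\mathbf 1$.

For (a), the two schemes have the same $b$. Centralized fees are positive because $b^{cen}\ne0$. The fees of MPP total $m\delta\sum_{l\in\mathcal B^*}p_l$, which tends to zero with $\delta$.

For (b), (9) gives $b(s)\to b_0\mathbf 1$ as $s\downarrow0$. By continuity, $\mathcal L$ is self-sustaining for $b(s)$ when $s$ is small. Apply Proposition 2 with $\mathcal B=\mathcal L$. First choose $s$ so that (G.1) is close to its complete-information value, and then choose $\delta$ so that the fees are small. ∎
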